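\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\mN{{\mathcal{N}}}
\def\mG{{\mathcal{G}}}
\def\mT{{\mathcal{T}}}
\def\TV{{d_{\rm TV}}}
\def\Err{{{\rm Error}_{\ell}}}

\title{On the Advantage of Unsupervised Pretraining: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to exploit unlabeled data is to fit a latent variable model by Maximum Likelihood Estimation (MLE), freeze it, and fit a predictor on top of it by Empirical Risk Minimization (ERM). Ge, Tang, Fan and Jin showed that, for an ``informative'' pretraining task, this procedure has excess risk $\tilde{\mathcal O}(\sqrt{\mathcal C_\Phi/m}+\sqrt{\mathcal C_\Psi/n})$. Here $m$ and $n$ count the unlabeled and labeled examples, and $\mathcal C_\Phi$ and $\mathcal C_\Psi$ are the complexities of the classes fitted in the two phases. We give a proof of their theorem that takes about a page, needs no further hypothesis, and yields smaller constants. The pretraining phase is settled by one use of the Cauchy--Schwarz inequality, applied directly to an unnormalized bracket. The downstream phase is settled by a one-line comparison of risks and one tail bound. Changing a single estimate gives the theorem for ``weakly informative'' models at the bracket width $1/m$ at which it was stated; the original argument needs width $1/m^2$.
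\end{abstract}

\section{Introduction}

Labels are usually much scarcer than raw data. Unsupervised pretraining responds by learning a representation from the raw data, so that the labels have to determine only a simple predictor. A statistical account of this practice should show that the complexity of the representation is paid for by the unlabeled sample alone.

\citet{ge2023} gave such an account for an arbitrary class $\Phi$ of latent variable models and an arbitrary class $\Psi$ of downstream models. Their main theorem bounds the excess risk of MLE followed by ERM, and its proof rests on three auxiliary results. The first is a total variation (TV) bound for the MLE. It controls the affinity $\int\sqrt{p^*q}$ between the true density $p^*$ and an upper bracket $q$ of the estimate. This is converted into a Hellinger bound for $q$, then into an $L^1$ bound for $q$, and finally into a TV bound for the estimate. Each conversion needs a correction for the excess mass of $q$. The second result is a two-sided uniform deviation bound, and the third compares excess risk with TV distance. They are joined through an auxiliary TV-minimizing predictor. The weakly informative version of the theorem then requires a second analysis of the MLE. This suggests the following question:

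\textbf{Can the advantage of pretraining be proved directly, without these intermediate estimates?}

We show that it can. The proof is built on two inequalities.

For pretraining, we use the fact that Le Cam's min--max inequality does not require its arguments to have mass one. If a density $p$ is at TV distance $d$ from $p^*$, and $q\ge p$ has excess mass at most $\epsilon$, then
\[
\Big(\int\sqrt{p^*q}\Big)^2\le\int\min(p^*,q)\int\max(p^*,q)\le(1+\epsilon)^2-d^2 .
\]
The left side involves only the bracket, and the right side involves the distance that we want to bound. All three conversions therefore disappear.

For the downstream task, let $P$ be the true law of a labeled example and $P_n$ the empirical law. The informative condition supplies a law $Q$ close to $P$ whose optimal predictor is available to ERM. Write $\hat f$, $f_0$ and $f^*$ for the losses of the learned, the $Q$-optimal and the $P$-optimal predictor. Since $P_n\hat f\le P_nf_0$ and $Qf_0\le Qf^*$,
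\[
P(\hat f-f^*)\le(P-P_n)(\hat f-f_0)+(P-Q)(f_0-f^*).
\]
This line replaces the risk comparison lemma, the TV-minimizing predictor and the risk decomposition. It leaves a single upper tail to be bounded.

The result is Theorem~\ref{thm:main}, which contains the main theorem of \citet{ge2023} with its stated constants. Our only concentration tool is the bounded differences inequality. The original proof also uses it, and we include its derivation so that no step depends on a citation.

Finally, the argument extends to weakly informative models (Theorem~\ref{thm:weak}). There it closes a gap between the bracket width in the statement of \citet{ge2023} and the width in their proof.

\subsection{Related work}

\paragraph{Theory of unsupervised pretraining.}
Savings in labeled data were established for reconstruction-based pretraining by \citet{lee2021} and for contrastive pretraining by \citet{haochen2021}. The framework, the algorithm, the two informative conditions and the form of the bounds below are all due to \citet{ge2023}. More recently, \citet{tinati2026} found the limiting distribution of the risk for smooth pretraining losses followed by least squares. Their result is asymptotic and needs regularity assumptions, so it does not imply the theorem considered here. We know of no proof of that theorem other than the original one.

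\paragraph{Analyses of maximum likelihood.}
Controlling the likelihood through brackets and square roots of densities is classical \citep{wong1995,vandegeer2000}. One-sided brackets appear in \citet{barron1999} and \citet{zhang2006}. The argument of \citet{ge2023} follows \citet{agarwal2020} and \citet{liu2022}. Later treatments include \citet[Appendix E]{wang2023} and \citet[Lemma 10]{nguyen2026}; the latter, like ours, sums an affinity bound over the relevant upper brackets. That summation, \eqref{eq:sum} below, is the standard first step. These two treatments produce Hellinger bounds, which need a further comparison to give TV bounds. We pass from the bracket to the TV distance in one step. The inequality that does so goes back to \citet{lecam1973}; see \citet[Lemma 2.3]{tsybakov2009} for the min--max argument for probability densities.

\paragraph{Analyses of empirical risk minimization.}
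Combining symmetrization with the inequality of \citet{mcdiarmid1989} is the usual route to Rademacher bounds \citep{bartlett2002}. It is also standard to work with differences of losses \citep{koltchinskii2006}, and to note that the deviation of a fixed comparator has mean zero \citep[see, e.g.,][]{sutherland2024}. We claim none of these tools as new. Our contribution is the shorter route from them to the theorem.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
For a probability measure $P$ we write $PF=\int F\,dP$. The TV distance is
\begin{equation}\label{eq:tv}
\TV(P,Q)=\tfrac12\sup_{|F|\le1}(P-Q)F .
\end{equation}
For laws with densities $p$ and $p'$ it equals $\frac12\int|p-p'|$, and the Hellinger distance $H$ is given by $H^2=1-\int\sqrt{pp'}$. Integrals of densities are taken against a fixed $\sigma$-finite measure. As in \citet{ge2023}, the optimizers below are taken to exist, and the estimators and suprema to be measurable.

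The model has an input $x$, side information $s$, a hidden representation $z$ and a label $y$. Each $\phi\in\Phi$ specifies a law $\P_\phi(x,s,z)$, whose $(x,s)$-marginal has density $p_\phi$. Each $\psi\in\Psi$ specifies a conditional law $\P_\psi(y|z)$. Drawing $(x,z)$ from $\P_\phi$ and then $y$ from $\P_\psi(\cdot|z)$ defines the law $\P_{\phi,\psi}$ of $(x,y)$. The true parameters are $\phi^*\in\Phi$ and $\psi^*\in\Psi$, and we abbreviate
\[
p^*=p_{\phi^*},\qquad P=\P_{\phi^*,\psi^*},\qquad d(\phi)=\TV\big(\P_\phi(x,s),\P_{\phi^*}(x,s)\big).
\]
Fix a loss $\ell$. Let $g_{\phi,\psi}$ minimize the expectation of $\ell(g(x),y)$ under $\P_{\phi,\psi}$ among all predictors $g$. The excess risk of a pair of parameters is
\[
\Err(\phi,\psi)=\E_{P}\big[\ell(g_{\phi,\psi}(x),y)-\ell(g_{\phi^*,\psi^*}(x),y)\big].
\]

\paragraph{Learning algorithm.}
The learner receives two independent i.i.d.\ samples: unlabeled examples $w_1,\dots,w_m$, which are pairs $(x,s)$ with density $p^*$, and labeled examples $v_j=(x_j,y_j)$, $j=1,\dots,n$, with law $P$. It computes
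\begin{equation}\label{eq:alg}
\hat\phi\in\argmax_{\phi\in\Phi}\prod_{i=1}^m p_\phi(w_i),
\qquad\text{then}\qquad
\hat\psi\in\argmin_{\psi\in\Psi}\sum_{j=1}^n\ell\big(g_{\hat\phi,\psi}(x_j),y_j\big).
\end{equation}

\paragraph{Complexity measures.}
Each phase has its own measure of complexity.

\begin{definition}[Bracketing number]
A function $q$ \emph{brackets} $\phi$ if $q\ge p_\phi$ everywhere and $\int(q-p_\phi)\le1/m$. Let $\mN$ be a smallest set of functions such that every $\phi\in\Phi$ is bracketed by a member of $\mN$. Its size $N$ is the bracketing number at width $1/m$.
\end{definition}

In the notation of \citet{ge2023}, $N=N_{[~]}(\mathcal P_{\mathcal X\times\mathcal S}(\Phi),1/m)$. We take $N$ to be finite, since otherwise the bounds are vacuous.

\begin{definition}[Rademacher complexity]
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For $\phi\in\Phi$, set
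\[
R_n(\ell\circ\mG_{\phi,\Psi})=\E\sup_{\psi\in\Psi}\frac2n\sum_{j=1}^n\sigma_j\,\ell\big(g_{\phi,\psi}(x_j),y_j\big).
\]
\end{definition}

This quantity is nonnegative, because the sum has mean zero for each fixed $\psi$.

\section{Main Results}\label{sec:main}

We recall the informative condition, and then state the guarantees for the two phases of \eqref{eq:alg}. Section~\ref{sec:weak} treats the weakly informative condition. Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Informative pretraining tasks.}
Unlabeled data can identify the representation only up to symmetries, such as a relabeling of mixture components. The following condition of \citet{ge2023} asks that this identification be stable, and that the downstream class be able to absorb the symmetries.

\begin{assumption}[$\kappa^{-1}$-informative condition]\label{ass:inf}
There are transformation groups $\mT_\Phi$ on $\Phi$ and $\mT_\Psi$ on $\Psi$ with two properties. First, each $\phi\in\Phi$ admits a $T_1\in\mT_\Phi$ with
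\begin{equation}\label{eq:inf}
\TV\big(\P_{T_1\circ\phi}(x,z),\P_{\phi^*}(x,z)\big)\le\kappa\,d(\phi).
\end{equation}
Second, each $T_1\in\mT_\Phi$ admits a $T_2\in\mT_\Psi$ with
\begin{equation}\label{eq:sym}
\P_{\phi,\psi}=\P_{T_1\circ\phi,\,T_2\circ\psi}\qquad\text{for all }(\phi,\psi)\in\Phi\times\Psi.
\end{equation}
\end{assumption}

\paragraph{Guarantees for unsupervised pretraining.}
The bound for the first phase does not use Assumption~\ref{ass:inf}.

\begin{theorem}\label{thm:mle}
For every $t>0$, the estimator $\hat\phi$ in \eqref{eq:alg} satisfies
\[
\Pr\big(d(\hat\phi)>t\big)\le N e^{(3-mt^2)/2}.
\]
\end{theorem}

Thus $d(\hat\phi)\le\sqrt{(3+2\log(N/\delta))/m}$ with probability at least $1-\delta$. Whenever $N/\delta\ge2$, this is below the bound $3\sqrt{\log(N/\delta)/m}$ of \citet{ge2023}. Their main theorem uses that bound only in this range.

\paragraph{Guarantees for downstream task learning.}
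We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $|\ell|\le L$ and that Assumption~\ref{ass:inf} holds. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:sharp}
\Err(\hat\phi,\hat\psi)\le\sup_{\phi\in\Phi}R_n(\ell\circ\mG_{\phi,\Psi})+4\kappa L\sqrt{\frac{3+2\log(2N/\delta)}{m}}+2L\sqrt{\frac2n\log\frac2\delta},
\end{equation}
and consequently
\begin{equation}\label{eq:original}
\Err(\hat\phi,\hat\psi)\le2\sup_{\phi\in\Phi}R_n(\ell\circ\mG_{\phi,\Psi})+12\kappa L\sqrt{\frac1m\log\frac{2N}\delta}+2L\sqrt{\frac2n\log\frac4\delta}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the excess risk bound of \citet[Section 3]{ge2023}. The entropy $\log N$ of the representation class is divided by $m$. The labeled sample pays only for the complexity of $\Psi$ with the representation held fixed.

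\subsection{Guarantees for weakly informative models}\label{sec:weak}

To cover contrastive learning, \citet{ge2023} also consider a condition phrased in the Hellinger distance $h(\phi)=H\big(\P_\phi(x,s),\P_{\phi^*}(x,s)\big)$.

\begin{assumption}[$\kappa^{-1}$-weakly-informative condition]\label{ass:weak}
Each $\phi\in\Phi$ admits a $\psi\in\Psi$ with $\TV(\P_{\phi,\psi},P)\le\kappa\,h(\phi)$.
\end{assumption}

\begin{theorem}\label{thm:weak}
In Theorem~\ref{thm:main}, Assumption~\ref{ass:inf} may be replaced by Assumption~\ref{ass:weak}, with no change to \eqref{eq:sharp} or \eqref{eq:original}.
\end{theorem}

\citet{ge2023} state this result for \eqref{eq:original}. In their Appendix A.4, however, a bracket of width $\epsilon$ costs $\sqrt\epsilon$ in affinity, and the bound they reach contains the bracketing number at width $1/m^2$. In our argument the cost is $\epsilon$, so width $1/m$ suffices.

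\section{Conclusions}

The guarantee of \citet{ge2023} for MLE followed by ERM comes down to Le Cam's inequality for an unnormalized bracket, a comparison of three predictors, and one Rademacher tail bound. Removing the intermediate estimates lowers the constants and gives the weakly informative case as it was stated. We have not revisited their verification of the informative conditions for factor models, Gaussian mixtures and contrastive learning, which is separate from the general theorem.

\newpage
\appendix
\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

Sections~\ref{app:mle} and~\ref{app:main} prove the main theorem. Section~\ref{app:weak} makes the change needed for weakly informative models. Section~\ref{app:bd} records the textbook proof of the bounded differences inequality.

\subsection{Proofs for Theorem \ref{thm:mle}}\label{app:mle}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
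Let $\mN_t$ consist of those $q\in\mN$ that bracket some $\phi$ with $d(\phi)>t$. If $d(\hat\phi)>t$, then some $q\in\mN_t$ satisfies $\prod_ip^*(w_i)\le\prod_ip_{\hat\phi}(w_i)\le\prod_iq(w_i)$. On this event, the density $\prod_ip^*(w_i)$ of the sample is therefore at most $\sum_{q\in\mN_t}\prod_i\sqrt{p^*(w_i)q(w_i)}$. Integrating gives
\begin{equation}\label{eq:sum}
\Pr\big(d(\hat\phi)>t\big)\le\sum_{q\in\mN_t}\Big(\int\sqrt{p^*q}\Big)^m .
\end{equation}
Suppose that $q$ brackets $\phi$. The functions $\min(p^*,p_\phi)$ and $\max(p^*,p_\phi)$ have integrals $1-d(\phi)$ and $1+d(\phi)$, and raising $p_\phi$ to $q$ adds at most $1/m$ to each integral. Since $p^*q=\min(p^*,q)\max(p^*,q)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lecam}
\Big(\int\sqrt{p^*q}\Big)^2\le\int\min(p^*,q)\int\max(p^*,q)\le\Big(1+\frac1m\Big)^2-d(\phi)^2\le e^{3/m-d(\phi)^2}.
\end{equation}
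Hence each of the at most $N$ terms in \eqref{eq:sum} is at most $e^{(3-mt^2)/2}$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $\hat\phi$. The labeled sample remains i.i.d.\ with law $P$; let $P_n$ be its empirical measure. Take $T_1,T_2$ for $\hat\phi$ from Assumption~\ref{ass:inf}, and put $\psi_0=T_2^{-1}\circ\psi^*$ and $Q=\P_{\hat\phi,\psi_0}$. By \eqref{eq:sym}, $Q=\P_{T_1\circ\hat\phi,\psi^*}$, so $Q$ and $P$ both draw $y$ from $\P_{\psi^*}(\cdot|z)$. Averaging the test function in \eqref{eq:tv} over this draw and using \eqref{eq:inf}, we get
\begin{equation}\label{eq:close}
\TV(P,Q)\le\kappa\,d(\hat\phi).
\end{equation}

Write $f_\psi(x,y)=\ell(g_{\hat\phi,\psi}(x),y)$ and $f^*(x,y)=\ell(g_{\phi^*,\psi^*}(x),y)$, and let $Z=\sup_\psi(P-P_n)(f_\psi-f_{\psi_0})$. We have $P_nf_{\hat\psi}\le P_nf_{\psi_0}$ by \eqref{eq:alg}, and $Qf_{\psi_0}\le Qf^*$ because $g_{\hat\phi,\psi_0}$ is optimal under $Q$. Therefore
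\begin{equation}\label{eq:basic}
\Err(\hat\phi,\hat\psi)\le(P-P_n)(f_{\hat\psi}-f_{\psi_0})+(P-Q)(f_{\psi_0}-f^*)\le Z+4\kappa L\,d(\hat\phi),
\end{equation}
where the last step uses \eqref{eq:tv}, \eqref{eq:close} and $|f_{\psi_0}-f^*|\le2L$.

Let $(v_j')$ be an independent copy of the labeled sample. We use in turn that $(P-P_n)f_{\psi_0}$ has mean zero, Jensen's inequality together with the symmetry of each pair $(v_j,v_j')$, and subadditivity of the supremum:
\[
\E Z=\E\sup_\psi(P-P_n)f_\psi\le\E\sup_\psi\frac1n\sum_{j=1}^n\sigma_j\big(f_\psi(v_j')-f_\psi(v_j)\big)\le R_n(\ell\circ\mG_{\hat\phi,\Psi}).
\]
Changing one $v_j$ changes $Z$ by at most $4L/n$. By the bounded differences inequality (Lemma~\ref{lem:bd}) and \eqref{eq:basic}, with probability at least $1-\delta/2$,
\[
\Err(\hat\phi,\hat\psi)\le R_n(\ell\circ\mG_{\hat\phi,\Psi})+4\kappa L\,d(\hat\phi)+2L\sqrt{\frac2n\log\frac2\delta}.
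\]
This holds for each value of $\hat\phi$, and so also unconditionally. By Theorem~\ref{thm:mle}, $d(\hat\phi)^2\le(3+2\log(2N/\delta))/m$ with probability at least $1-\delta/2$. Together these give \eqref{eq:sharp}. Inequality \eqref{eq:original} follows because $R_n\ge0$ and $3\le7\log2\le7\log(2N/\delta)$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:weak}}\label{app:weak}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Suppose that $q$ brackets $\phi$. From $p_\phi\le q$ and $ab\le a^2+b^2/4$,
\[
\sqrt{p^*q}+p_\phi\le\sqrt q\,\big(\sqrt{p^*}+\sqrt{p_\phi}\big)\le q+\tfrac14\big(\sqrt{p^*}+\sqrt{p_\phi}\big)^2 .
\]
The last term integrates to $1-h(\phi)^2/2$. Hence $\int\sqrt{p^*q}\le1+1/m-h(\phi)^2/2$, and so
\[
\Big(\int\sqrt{p^*q}\Big)^2\le e^{2/m-h(\phi)^2}.
\]
The derivation of \eqref{eq:sum} uses no property of $d$. With the last display in place of \eqref{eq:lecam}, Theorem~\ref{thm:mle} therefore holds with $h$ in place of $d$. Assumption~\ref{ass:weak} directly supplies a $\psi_0$ for which $Q=\P_{\hat\phi,\psi_0}$ satisfies \eqref{eq:close} with $h$ in place of $d$. The rest of Section~\ref{app:main} applies with the same substitution.
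\end{proof}

\subsection{The Bounded Differences Inequality}\label{app:bd}

\begin{lemma}[\citealp{hoeffding1963,mcdiarmid1989}]\label{lem:bd}
Let $Z$ be a function of $n$ independent random variables that changes by at most $c>0$ when any one of them is changed. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
Z\le\E Z+c\sqrt{\frac n2\log\frac1\eta}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bd}]
Let $W$ take values in an interval of length $c$. The second derivative of $\lambda\mapsto\log\E e^{\lambda W}$ is the variance of $W$ under a tilted law, so it is at most $c^2/4$. Thus $\E e^{\lambda W}\le e^{\lambda\E W+\lambda^2c^2/8}$. Apply this to $Z$ as a function of its last variable, with the others fixed. The average of $Z$ over that variable again has differences at most $c$, so after $n$ such steps $\E e^{\lambda(Z-\E Z)}\le e^{n\lambda^2c^2/8}$. For $r>0$, Markov's inequality with $\lambda=4r/(nc^2)$ gives $\Pr(Z-\E Z>r)\le e^{-2r^2/(nc^2)}$. Choose $r$ so that the right side equals $\eta$.
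\end{proof}

\end{document}
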